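# Estimating Frequency of Change Without a Change Model

Claude

*Autonomous unpublished manuscript*

A Web cache sees a page's last-modified date only when a user requests the page, so it misses every change that is overwritten before the next request. The usual estimators make up for these changes by assuming that the page changes by a Poisson process. We ask whether the randomness of the *requests* can replace this assumption. We show that it can, provided that the requests form a Poisson process of known rate $f$, independent of the changes, and that monitoring ends with an access.

First, a product formula estimates the number of changes without bias for every history. Second, for dates of resolution $\delta$, we find the least variance that any such estimator can have on a Poisson page of rate $\lambda=rf$. For long monitoring and small $\delta$, it exceeds the complete-history variance by a factor asymptotic to $\Gamma(\frac1{1+r})\,((\lambda+f)\delta)^{-r/(1+r)}$. Third, if the changes are an arbitrary subset of a Poisson process of rate $rf$, the minimax squared error after $n$ expected accesses is $n^{-1}\exp(\Theta(\sqrt{\log n}))$. We determine the constant in this exponent within a factor of two for every $r$, and asymptotically as $r\to0$.

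Additional Key Words and Phrases: Change frequency estimation, passive monitoring, unbiased estimation, minimax rate

## 1. INTRODUCTION

Cho and Garcia-Molina [2003] studied how a client can estimate the change frequency of a remote page from an incomplete history. Their estimators fill in the missing changes with a Poisson model of the page. They tested departures from this model by simulation with gamma-distributed change intervals. Real pages can depart much further: one edit prompts a correction, and activity follows the news.

They also treated the irregular accesses of a Web cache as a difficulty. In this paper we use those accesses as a random sample, and ask whether this sample can stand in for a model of the page. There are two obstacles.

(1) **Unknown sampling probabilities:** A change is seen with probability $1-e^{-fg}$, where $g$ is the time until the next change. We would like to weight it by the inverse of this probability. But we cannot tell what $g$ is, because the next change may itself be unseen.

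EXAMPLE 1. A page is requested once a day on average. Its cache has recorded three distinct last-modified dates, at days 1, 1.5 and 4. Between the last request that returned day 1 and the change at day 1.5, there may have been no change or a hundred. How many changes should the cache report? □

(2) **Bursts:** Changes that are close together are rarely all seen. The few bursts that we do see must carry large weights, and these inflate the variance.

We make the following contributions, all for Poisson accesses of known rate that are independent of the changes.

— We give an estimator of the number of changes that is unbiased for every history (Section 4). In Example 1 it reports 4.76.

— On a clock of finite resolution, we find the best such estimator for a Poisson page, together with its exact variance (Section 5).

— For pages with a bounded rate of change, we show that the minimax squared error is $n^{-1}\exp(\Theta(\sqrt{\log n}))$ (Section 6). Dropping the Poisson model thus costs less than any power of $n$, but more than any power of $\log n$.

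### 1.1 Related work

Upadhyay et al. [2020] and Avrachenkov et al. [2021] estimate the rate of a Poisson page from the existence of changes. The latter also assume Poisson accesses of known rate.

The closest work is on non-Poisson pages. Matloff [2005] estimates the rate of a renewal process from periodically collected dates by nonparametric density estimation. Li et al. [2015] give consistent estimators of the update distribution under blind sampling. The frequency of a stationary page is the density of its age at zero, and estimating a Lipschitz density at a point from $n$ independent samples has squared error of order $n^{-2/3}$ [Tsybakov 2009]. We reach $n^{-1+o(1)}$, without stationarity or a renewal assumption, by using many dates jointly. We know of no earlier estimator that is unbiased for every history, and of no earlier minimax bounds for this scenario.

With time reversed, our observations are those of a particle counter with exponential dead time. Larsen and Kostinski [2009] correct dead-time losses in non-Poisson data using pair correlations. Short gaps are also a known obstacle in length-biased sampling [Gill and Keiding 2010].

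We borrow inverse-probability weighting from Horvitz and Thompson [1952] and its augmented form from Robins et al. [1994]. Our uniqueness argument follows that of Goodman [1949] for counting classes. Section 5 uses the classical orthogonality criterion for locally best unbiased estimators [Stein 1950], and our lower bound uses Le Cam's two-point method [Tsybakov 2009].

## 2. TAXONOMY OF ISSUES

In the taxonomy of Cho and Garcia-Molina [2003], our scenario is passive monitoring, at random intervals, with the last date of change available. We add one more question: **what do we know about the page?**

— **Arbitrary history:** The changes form any finite set of times.

— **Finite clock:** The history is again arbitrary, but time is divided into ticks, and changes within one tick count as one.

— **Bounded rate:** The changes form a random subset of a Poisson process of rate $\Lambda$. The subset may be chosen in any way, even after looking at that entire process. We call such a page *$\Lambda$-bounded*. By thinning [Ogata 1981], this includes every page whose conditional intensity, given its past, is at most $\Lambda$.

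## 3. PRELIMINARIES

### 3.1 Poisson process: the model for the accesses

Let $X\subset(0,T]$ be the finite set of change times, and let $N=|X|$. The accesses are a Poisson process of known rate $f$ on $(0,T)$, independent of the page, together with one closing access at $T$. We write $n=fT$. Each access reports the latest point of $X$ up to that time, or that there is none. The observation $O$ consists of the access times and their reports.

A change is *seen* if some access reports it. Let $S$ be the set of seen changes. For $y\in S$, let $a(y)$ be the last access that reports $y$.

The *gap* of a change runs from it to the next change. The last change is always seen, and any other change is seen exactly when its gap contains an access. Given $X$, the accesses in different gaps are independent.

### 3.2 Quality of estimator

An estimator $\hat N$ is *unbiased for every history* if $E[\hat N\mid X]=N$ for all $X$. For $\Lambda$-bounded pages we use the *minimax error*

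$$\mathcal R(n)=\inf_{\hat\lambda}\ \sup_{\Lambda\text{-bounded pages}}E\big[(\hat\lambda-N/T)^2\big],$$

with $f$ and $\Lambda$ fixed and $T\to\infty$. The frequency ratio $r$ is $\lambda/f$ for a Poisson page of rate $\lambda$, and $\Lambda/f$ for the bounded class.

## 4. ESTIMATION OF FREQUENCY: ARBITRARY HISTORY

We cannot observe the gap of a change, so we let every later date correct its weight. Let $h$ be continuous, piecewise smooth and nondecreasing, with $h(0)=0$ and $h(u)>0$ for $u>0$. Put $H=h+h'/f$.

For seen changes $x\le y$, define $H_x(y)=H(a(y)-x)$ if $a(y)<T$, and $H_x(y)=1$ if $a(y)=T$. The weight of a seen change $x$ is

$$W(x)=H_x(x)\prod_{y\in S,\ y>x}\frac{H_x(y)}{h(y-x)},\tag{1}$$

and the weight of an unseen change is zero.

LEMMA 4.1. *For every history $X$ and every $x\in X$, $E[W(x)\mid X]=1$.*

PROOF. Measure time from $x$. Let $u_0=0$, and let $u_1<\dots<u_k$ be all later changes, seen or not. If $k=0$, then $W(x)=1$.

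Otherwise, $W(x)$ is a product of independent factors, one for each of $u_0,\dots,u_k$. An unseen $u_j$ contributes 1 if $j\ge1$, and 0 if $j=0$. For $j<k$, the gap of $u_j$ has no access with probability $e^{-f(u_{j+1}-u_j)}$, and its last access has density $fe^{-f(u_{j+1}-a)}$. Since $(e^{fa}h)'=fe^{fa}H$,

$$e^{-f(u_{j+1}-u_j)}h(u_j)+\int_{u_j}^{u_{j+1}}fe^{-f(u_{j+1}-a)}H(a)\,da=h(u_{j+1}).$$

So the factor of $u_0$ has mean $h(u_1)$. For $0<j<k$, the factor of $u_j$ has mean $h(u_{j+1})/h(u_j)$. The factor of $u_k$ is $1/h(u_k)$. The product of these means is 1. □

(1) **Can we remove the bias?** The choice $h(u)=1-e^{-fu}$ gives $H=1$, so the access times drop out.

THEOREM 4.2. *The estimator*

$$\hat N=\sum_{x\in S}\ \prod_{y\in S,\ y>x}\frac1{1-e^{-f(y-x)}}$$

*is unbiased for every history. No other function of $S$ has this property.*

PROOF. Unbiasedness follows by summing Lemma 4.1 over $x\in X$. For uniqueness, note that $S\subseteq X$ and $\Pr\{S=X\mid X\}>0$. Unbiasedness for $X$ therefore determines the value of the estimator at $X$ from its values at proper subsets. Induction on $|X|$ finishes the proof. □

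In Example 1, the three weights are $1/((1-e^{-0.5})(1-e^{-3}))$, $1/(1-e^{-2.5})$ and 1. They sum to about 4.76.

(2) **How efficient is the estimator?** Its variance is finite for each fixed history. Once we average over histories, however, exact unbiasedness is expensive.

PROPOSITION 4.3. *Any estimator that is unbiased for every history has infinite variance on a Poisson page.*

PROOF. Let $v(x,y)$ and $v(y)$ be its second moments for the histories $\{x,y\}$ and $\{y\}$, where $x<y$. With the same accesses, these histories give the same observation unless an access falls in $[x,y)$. That has probability at most $f(y-x)$. The two means differ by 1, so Cauchy–Schwarz gives

$$2v(x,y)+2v(y)\ge\frac1{f(y-x)}.$$

Integrate over $0<x<y<T$. The right side diverges, while the left side is at most a constant times the second moment on a Poisson page. □

The divergence comes from arbitrarily short gaps. Section 5 removes these by using a finite clock. Section 6 keeps them and accepts a small bias.

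## 5. ESTIMATION OF FREQUENCY: FINITE CLOCK

Divide the monitoring period into ticks $1,\dots,M$. A history is now a vector $\xi\in\{0,1\}^M$, and $N=\sum_x\xi_x$. Each tick before $M$ ends with an access with probability $q\in(0,1)$, independently of everything else. Tick $M$ always ends with an access.

We require unbiasedness for every $\xi$. Subject to this, we minimize the variance when the $\xi_x$ are independent with mean $p\in(0,1)$. For ticks of length $\delta$, the Poisson rates $\lambda$ and $f$ correspond to $1-p=e^{-\lambda\delta}$ and $1-q=e^{-f\delta}$.

Call tick $x$ *exposed*, and write $Y_x=1$, if no change occurs after $x$ up to the first access at or after $x$. Otherwise $Y_x=0$. The observation reveals which ticks are exposed, and the value of $\xi$ on them.

Define $h(0)=0$, $H(0)=1$ and

$$h(u+1)=(1-q)h(u)+qH(u),\qquad \frac1{H(u+1)}=\frac{1-p}{H(u)}+\frac p{h(u+1)}.\tag{2}$$

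For a tick $x$, let $y_1<\dots<y_k$ be the seen changes after $x$, and let $a_{j-1}$ be the last access before tick $y_j$. Our estimator is

$$\tilde N=pM+\sum_{x=1}^M\psi_x,\qquad \psi_x=Y_x(\xi_x-p)\prod_{j=1}^k\frac{H(a_{j-1}-x)}{h(y_j-x)},$$

where $\psi_x=0$ if $x$ is not exposed.

THEOREM 5.1. *For every choice of $p$, the estimator $\tilde N$ is unbiased for every history. When the $\xi_x$ are independent with mean $p$, it has the least variance among all estimators with this property. With $\omega=(1-p)(1-q)$, this variance is*

$$p(1-p)\sum_{m=0}^{M-1}\kappa_m,\qquad \kappa_m=\prod_{u=0}^{m-1}\frac{1-\omega^{u+1}}{1-(1-q)\omega^u}.$$

PROOF. *Unbiasedness.* Iterating the first recursion in (2) gives, for $u<u'$,

$$h(u')=(1-q)^{u'-u}h(u)+\sum_{a=u}^{u'-1}q(1-q)^{u'-1-a}H(a).$$

This is the discrete form of the identity in Lemma 4.1. Fix $\xi$, and let $u_1<\dots<u_l$ be the distances from $x$ to all later changes. If $l=0$, then $\psi_x=\xi_x-p$.

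Otherwise, group the factors of $Y_x\prod_jH(a_{j-1}-x)/h(y_j-x)$ by the intervals $[0,u_1)$, $[u_1,u_2)$, and so on. The groups are independent, with means $h(u_1)$, $h(u_2)/h(u_1)$, $\dots$, $1/h(u_l)$. Hence

$$E[\psi_x\mid\xi]=\xi_x-p.\tag{3}$$

*Optimality.* Now let the $\xi_x$ be independent with mean $p$. Put $g(u)=H(u-1)/h(u)$ and

$$\varphi_x=(\xi_x-p)\prod_{y>x,\ \xi_y=1}g(y-x).$$

We claim that $\psi_x=E[\varphi_x\mid O]$. An observation fixes the accesses and the exposed values, and places no constraint on the other values. Given $O$, the unexposed values are therefore still independent with mean $p$. This proves the claim when $x$ is not exposed.

When $x$ is exposed, the unexposed ticks after $x$ are those strictly between $a_{j-1}$ and $y_j$, for $1\le j\le k$. By the second recursion in (2), such a tick at distance $u$ from $x$ contributes

$$1-p+pg(u)=H(u-1)/H(u).$$

The product over the $j$th stretch is $H(a_{j-1}-x)/H(y_j-x-1)$. Multiplying by $g(y_j-x)$ gives the $j$th factor of $\psi_x$, which proves the claim.

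Any competing estimator is $\tilde N+Z$, where $Z$ is a function of $O$ with $E[Z\mid\xi]=0$. Then $E[Z\psi_x]=E[Z\varphi_x]=0$. So the competitor has variance $\operatorname{Var}\tilde N+E[Z^2]$.

*Variance.* By the claim and (3),

$$E[\psi_x\psi_{x'}]=E[\psi_x\varphi_{x'}]=E[(\xi_x-p)\varphi_{x'}].$$

This is zero for $x<x'$. For $x=x'$ it is $p(1-p)/H(M-x)$.

It remains to solve (2). The ratio $c(u)=h(u)/H(u)$ satisfies $c(0)=0$ and

$$c(u+1)=(1-p)\big((1-q)c(u)+q\big)+p.$$

Thus $c(u)=1-\omega^u$, and

$$\frac{H(u)}{H(u+1)}=\frac{c(u+1)}{(1-q)c(u)+q}=\frac{1-\omega^{u+1}}{1-(1-q)\omega^u}.$$

Therefore $1/H(m)=\kappa_m$. □

A wrong guess of $p$ thus affects only the variance. A client with the complete history would use $N$ itself, which has variance $Mp(1-p)$. We compare the two.

COROLLARY 5.2. *Let $1-p=e^{-\lambda\delta}$, $1-q=e^{-f\delta}$ and $r=\lambda/f$. As $M\to\infty$, the least variance divided by $Mp(1-p)$ tends to a limit $\kappa_\infty$. As $\delta\to0$,*

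$$\kappa_\infty\sim\Gamma\Big(\frac1{1+r}\Big)\,\big((\lambda+f)\delta\big)^{-r/(1+r)}.$$

PROOF. The $\kappa_m$ converge, and so do their averages. With $\alpha=1/(1+r)$ we have $1-q=\omega^\alpha$. Jackson's gamma function

$$\Gamma_\omega(\alpha)=(1-\omega)^{1-\alpha}\prod_{u\ge0}\frac{1-\omega^{u+1}}{1-\omega^{u+\alpha}}$$

tends to $\Gamma(\alpha)$ as $\omega\uparrow1$ [Gasper and Rahman 2004, Section 1.10]. Finally, $\kappa_\infty=(1-\omega)^{\alpha-1}\Gamma_\omega(\alpha)$ and $1-\omega\sim(\lambda+f)\delta$. □

The exponent $r/(1+r)$ is the long-run fraction of changes that the cache misses. For comparison, a cache that trusts the Poisson model observes a fraction $1/(1+r)$ of the time, so its asymptotic variance factor is $1+r$. Table I evaluates both expressions.

*Table I. Variance factors for a page that changes once a day, with one-second dates*

| Accesses per day | Poisson model trusted | Unbiased for every history |
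|---|---|---|
| 10 | 1.1 | 2.4 |
| 4 | 1.25 | 8.2 |
| 1 | 2 | 368 |

## 6. ESTIMATION OF FREQUENCY: BOUNDED RATE

We return to continuous time and consider $\Lambda$-bounded pages. For this class, the randomness of the accesses is essential. Under regular access, a Poisson page and the page made of its seen changes are both $\Lambda$-bounded. They give identical observations but have different frequencies, so no estimator is consistent. Poisson access behaves very differently.

THEOREM 6.1. *Fix $f$ and $\Lambda$, and let $r=\Lambda/f$. As $n\to\infty$,*

$$\frac{e^{(c_-(r)-o(1))\sqrt{\log n}}}{n}\ \le\ \mathcal R(n)\ \le\ \frac{e^{(c_+(r)+o(1))\sqrt{\log n}}}{n},$$

*where*

$$c_+(r)=\sqrt{2\log(1+r)},\qquad c_-(r)=\sup_{D\ge0,\ \ell>0}\frac{2+\log(\rho\ell)}{\sqrt{2\ell+D}},\qquad \rho=\big(r^{-1/2}+e^{-D/2}\big)^{-2}.$$

*For any fixed $\tau\in(0,1)$, the lower bound holds even if the conditional intensity is known to stay in $[(1-\tau)\Lambda,\Lambda]$.*

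PROOF. See Appendices A and B. □

COROLLARY 6.2. *For every $r>0$, $c_-(r)\ge c_+(r)/2$. As $r\to0$, $c_-(r)/c_+(r)\to1$.*

PROOF. Put $t=\log(1+r)\le r$, and take $D=t$ and $\ell=4(1+1/r)$. Then $\rho\ge r/4$, so

$$c_-(r)\ge\frac{2+t}{\sqrt{8+8/t+t}}\ge\sqrt{t/2}.$$

For the second claim, take $D=0$ and $\ell=1/\rho$. This gives $c_-(r)\ge\sqrt{2r}/(1+\sqrt r)$. □

The estimator behind the upper bound discards the weights of very tight bursts. Choose the unit of time so that $f=1$, and fix any $\bar r>r$. Put

$$L=\tfrac12\log n,\qquad b=1/L,\qquad \beta=\sqrt{\log(1+\bar r)/L},\qquad z(u)=\bar r\,(u/b)^\beta .$$

In (1), use $h(u)=1$ for $u\ge b$, and

$$h(u)=\frac ub\left(\frac{1+\bar r}{1+z(u)}\right)^{1/\beta}\quad\text{for }u<b.$$

Measure the tightness of the burst after $x$ by

$$s(x)=\sum_{y\in S,\ x<y<x+b}\log\frac b{y-x}.$$

The estimator is

$$\hat\lambda=\frac1n\sum_{x\in S}V(x),\qquad V(x)=W(x)\,\mathbf 1\{s(x)\le L\}.\tag{4}$$

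Informally, the rate arises as follows. We must account for all bursts that are more likely than $n^{-1/2}$. A burst of $K$ changes at geometrically growing distances has probability $e^{-\Theta(K^2)}$, so $K$ can be of order $\sqrt{\log n}$. Each change in such a burst multiplies the variance by a constant.

## 7. CONCLUSION

When accesses are Poisson at a known rate and independent of the changes, last-modified dates suffice to count the missed changes of any page without bias. We found the exact variance cost of this guarantee on a finite clock. For pages of bounded rate, the minimax error exceeds the usual $1/n$ by a factor $\exp(\Theta(\sqrt{\log n}))$.

### 7.1 Future Work

(1) **The exact constant:** Theorem 6.1 does not determine the constant in the exponent for fixed $r$, and we do not claim that either bound is exact.

(2) **Other request processes:** Real users arrive in bursts, and may visit *because* a page has changed. Our results do not cover such accesses.

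## A. UPPER BOUND IN THEOREM 6.1

We have $f=1$, $T=n$ and $\Lambda=r$. Let $\Pi\supseteq X$ be the Poisson process of rate $r$, extended to the whole line. Implied constants depend only on $r$ and $\bar r$, and $n$ is large.

We use the Mecke formula [Last and Penrose 2017, Chapter 4]. It says that the expectation of a sum over $k$-tuples of distinct points of $\Pi$ is $r^k$ times the integral, over tuples, of the expected summand with the tuple added to $\Pi$.

**Bias.** Let $s^*(x)\ge s(x)$ be the sum defining $s(x)$, taken over all points of $\Pi$ in $(x,x+b)$. By Lemma 4.1, for $x\in X$,

$$0\le1-E[V(x)\mid X]\le\mathbf 1\{s^*(x)>L\}.$$

So the conditional bias of $\sum_xV(x)$ is, in absolute value, at most $B=\#\{x\in\Pi\cap(0,n]:s^*(x)>L\}$.

At a fixed location, $s^*$ is a sum of Poisson$(rb)$ many standard exponentials. Hence

$$E\,e^{(1-1/L)s^*}=e^{rb(L-1)}\le e^r,\qquad \Pr\{s^*>L\}\le e^{r+1-L}.$$

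The values of $s^*$ at locations more than $b$ apart are independent. Splitting pairs by distance, the Mecke formula gives

$$E[B^2]\le(rne^{r+1-L})^2+rn(1+2rb)=O(n).\tag{5}$$

**Variance.** Changes at or after $x+b$ contribute the factor 1 to $W(x)$. Thus $V(x)$ depends only on accesses in the gaps of changes in $[x,x+b)$. Given $X$, terms at distance at least $b$ are independent, so

$$\operatorname{Var}\Big(\sum_xV(x)\,\Big|\,X\Big)\le\sum_{x\in X}\big|\Pi\cap(x-b,x+b)\big|\;E[V(x)^2\mid X].$$

Measure time from $x$. Let $u_1<\dots<u_k$ be the changes in $(0,b)$, and put $u_{k+1}=b$. Let $\mu$ be the measure with density $H^2$ on $(0,b)$ and a unit atom at $b$.

We bound $\mathbf 1\{s(x)\le L\}$ by $e^{\beta(L-s(x))}$. The last access of a gap has density at most 1. Also $H_x(y)=1$ when that access is beyond $b$ or is the closing access. Independence across gaps therefore gives

$$E[V(x)^2\mid X]\le e^{\beta L}\,\mu(0,u_1]\prod_{j=1}^k\left(1+\frac{(u_j/b)^\beta\,\mu(u_j,u_{j+1}]}{h(u_j)^2}\right).$$

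Expand the product over subsets $y_1<\dots<y_l$ of the $u_j$. Enlarge each interval so that it ends at the next chosen point. With $y_{l+1}=b$, each term is then at most $e^{\beta L}$ times

$$\Phi(y)=\mu(0,y_1]\prod_{j=1}^l\frac{(y_j/b)^\beta\,\mu(y_j,y_{j+1}]}{h(y_j)^2}.$$

We may now sum over subsets of $\Pi$ instead of $X$. Let $J_l$ be the integral of $\Phi$ over $0<y_1<\dots<y_l<b$, with $J_0=\mu(0,b]$. Fix $r'\in(r,\bar r)$. By the Mecke formula, the expected conditional variance is at most

$$rne^{\beta L}\sum_{l\ge0}(l+1+2rb)\,r^lJ_l=O\Big(ne^{\beta L}\sum_{l\ge0}r'^{\,l}J_l\Big).\tag{6}$$

The partial sums of $\sum_lr'^{\,l}J_l$ are the values at $y=0$ of the iterates, starting from $F=0$, of the monotone map

$$F\ \longmapsto\ \int_{(y,b]}\Big(1+\int_a^b\frac{r'(u/b)^\beta F(u)}{h(u)^2}\,du\Big)\mu(da).\tag{7}$$

We bound them by a supersolution. On $(0,b)$ we have $h'=h/(u(1+z))$. Hence $H^2\le(1+\eta)h'^2$, where $1+\eta=(1+b(1+\bar r))^2\to1$. Set

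$$F^*(u)=\frac{(1+\eta)\,h(u)}{\bar r(1+\bar r)\,u},\qquad G^*(u)=\frac{z(1+z)}{\bar r(1+\bar r)\,h(u)}.$$

Differentiation gives

$$-F^{*\prime}=(1+\eta)h'^2G^*,\qquad -G^{*\prime}=\frac{1-\beta(1+2z)}{1+\eta}\cdot\frac{zF^*}{h^2}\ \ge\ \frac{r'(u/b)^\beta F^*}{h^2}.$$

The inequality holds for large $n$, because $z\le\bar r$, $r'<\bar r$ and $\beta,\eta\to0$. Also $G^*(b)=1$ and $F^*(b)\ge1$.

So if $F\le F^*$, the bracket in (7) is at most $G^*(a)$, and the image of $F$ is at most $F^*$. Consequently

$$\sum_lr'^{\,l}J_l\le F^*(0+)=O\big(L(1+\bar r)^{1/\beta}\big).$$

Combining this with (5) and (6), the estimator (4) has squared error

$$O\big(n^{-1}L\,e^{\beta L}(1+\bar r)^{1/\beta}\big)=O\Big(n^{-1}\log n\cdot e^{\sqrt{2\log(1+\bar r)\log n}}\Big).$$

Since $\bar r>r$ was arbitrary, the upper bound follows. □

## B. LOWER BOUND IN THEOREM 6.1

Again $f=1$. Fix a small $\epsilon>0$, and put $r_0=r(1-\epsilon)/(1+\epsilon)$. Fix $D\ge0$ and $\ell>0$, and put $\rho_0=(r_0^{-1/2}+e^{-D/2})^{-2}$. It suffices to consider parameters with $e^2\rho_0\ell>1$. Implied constants depend only on these fixed quantities. Let

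$$K=\Big\lfloor(1-\epsilon)\sqrt{\log n/(2\ell+D)}\Big\rfloor.$$

**A random burst.** For $0<u_1<\dots<u_K<u_{K+1}=1$, write $\Delta_i=\log(u_{i+1}/u_i)$. Choose $U$ so that $\Delta$ is uniform on the simplex

$$\Delta_i\ge D\ \ (1\le i\le K),\qquad\sum_ii(\Delta_i-D)\le\ell K^2.$$

Its volume is $Z=(\ell K^2)^K/K!^2\ge\ell^K$. The density $\pi$ of $U$ equals $1/(Z\prod_iu_i)$ on its support. Since $\sum_i\log(1/u_i)=\sum_ii\Delta_i$,

$$\sup\pi\le e^{(2\ell+D)K^2/2+O(K)}\le n^{(1-\epsilon)^2/2}e^{O(K)}.\tag{8}$$

**Two pages.** Consider the block $(0,2]$, and let $x$ be uniform on $(0,1)$, independently of $U$. Let $Q^-$ be the law of $\{x+U_1,\dots,x+U_K\}$. Let $Q^+$ be the law of the same set with $x$ added. Let $P_0$ be the Poisson law of rate $r_0$ on the block, and put

$$P_1=P_0+\theta(Q^+-Q^-).$$

The mean number of changes under $P_1$ exceeds that under $P_0$ by $\theta$.

Both $dQ^\pm/dP_0$ are at most $e^{O(K)}\sup\pi$. We will choose $\theta=n^{-1/2}e^{O(K)}$. By (8), $P_1$ is then, for large $n$, a probability law whose density with respect to $P_0$ lies in $[1-\epsilon,1+\epsilon]$.

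Its conditional intensity at time $t$ is $r_0$ times a ratio of two averages of this density over a Poisson future, one with and one without a point at $t$. The intensity therefore lies in $[r(1-\epsilon)^2/(1+\epsilon)^2,\ r]$.

Page $i\in\{0,1\}$ consists of $m=\lfloor n/2\rfloor$ independent blocks with law $P_i$, followed by a Poisson remainder of rate $r_0$. For small $\epsilon$, both pages satisfy the promise in the theorem. We give the estimator an extra access at the end of every block. This can only help it, and it makes the observations of the blocks independent.

**Information in one block.** An observation is a pair $(A,S)$ of access times and seen changes. Given $A$, the density of $S$ under $P_0$ is at least $e^{-2r_0}r_0^{|S|}$ on all sets compatible with $A$.

Couple $Q^+$ and $Q^-$ by using the same $x$, $U$ and $A$. Their observations agree unless $x$ is seen. The difference of their observed laws is therefore $\nu^+-\nu^-$, where $\nu^+$ is the observed law under $Q^+$ restricted to the event that $x$ is seen, and $\nu^-$ is its image when $x$ is erased.

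Measure time from $x$. Suppose that the seen changes are $0=y_0<y_1<\dots<y_j$, and let $a_{l-1}$ be the last access before $y_l$. Given $A$, the density of $\nu^+$ for $x\in(0,1)$ is

$$G_j(y,a)=\sum_JG_J(y,a).$$

Here $J=\{i_1<\dots<i_j=K\}$ runs over the possible index sets of the seen points. The term $G_J$ is the integral of $\pi$ over the unseen coordinates, with $u_{i_l}=y_l$ and with every unseen point between $y_{l-1}$ and $y_l$ restricted to $(a_{l-1},y_l)$.

For fixed dates, the joint density of $a_0,\dots,a_{j-1}$ is at most 1. Hence

$$\int\frac{(d\nu^+)^2}{dP_0^{\rm obs}}=O(I),\qquad I=\sum_jr_0^{-j}\int G_j^2\,dy\,da.$$

The density of $\nu^-$ is that of $\nu^+$ integrated over $x\in(0,1)$. By Cauchy–Schwarz, it obeys the same bound. So for a constant $C$,

$$\chi^2\big(P_1^{\rm obs}\,\|\,P_0^{\rm obs}\big)\le C\theta^2I.\tag{9}$$

**Bounding $I$.** Put $\gamma=1/(\ell K)$ and $g_i(\Delta)=e^{-\gamma i(\Delta-D)/2}\mathbf 1\{\Delta\ge D\}$. The simplex constraint gives

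$$\pi(u)\le\frac{e^{K/2}}Z\prod_i\frac{g_i(\Delta_i)}{u_i}.$$

In the integral defining $G_J$, change variables from the unseen $u_i$ to the $\Delta_i$ with $i\notin J$. This absorbs their factors $1/u_i$.

For fixed values of these $\Delta_i$, the first burst point after $y_{l-1}$ is $c_ly_l$. Here $c_l$ is the product of $e^{-\Delta_i}$ over the unseen indices between $y_{l-1}$ and $y_l$. With the convention $c_{j+1}y_{j+1}=1$, the part of the integrand that depends on $(y,a)$ is

$$\prod_{l=1}^j\frac1{y_l}\,g_{i_l}\Big(\log\frac{c_{l+1}y_{l+1}}{y_l}\Big)\,\mathbf 1\{y_{l-1}<a_{l-1}<c_ly_l\}.$$

Square this expression. Integration over $a_{l-1}$ gives a factor of at most $c_ly_l$. Then integrate over $y_1,y_2,\dots$ in turn. The resulting $L^2$ norm is at most $\prod_{i\notin J}e^{-\Delta_i/2}\prod_{i\in J}\|g_i\|_2$. By Minkowski's integral inequality,

$$\|G_J\|_2\le\frac{e^{K/2}}Z\prod_{i\in J}\|g_i\|_2\prod_{i\notin J}\int g_i(\Delta)e^{-\Delta/2}\,d\Delta.$$

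Now $\|g_i\|_2=(\gamma i)^{-1/2}$, and

$$\int g_i(\Delta)e^{-\Delta/2}\,d\Delta=\frac{2e^{-D/2}}{1+\gamma i}\le e^{-D/2}(\gamma i)^{-1/2}.$$

Summing over all $J$,

$$\sqrt I\le\sum_Jr_0^{-|J|/2}\|G_J\|_2\le\frac{e^{K/2}}Z\prod_{i=1}^K\frac{r_0^{-1/2}+e^{-D/2}}{\sqrt{\gamma i}}.$$

Using $K!\le e\sqrt K(K/e)^K$, we obtain

$$I\le\frac{e^KK!^3}{(\rho_0\ell)^KK^{3K}}\le e^3K^{3/2}(e^2\rho_0\ell)^{-K}=:\bar I.$$

**Comparing the pages.** Choose $\theta^2=1/(Cn\bar I)$. Then $\theta=n^{-1/2}e^{O(K)}$, as required, and $n\theta^2\to\infty$.

By (9), the complete observations of the two pages satisfy $1+\chi^2\le(1+1/n)^m\le e$. Their laws therefore have overlap $\int\min(dP,dP')\ge1/(2e)$ [Tsybakov 2009, Section 2.4].

The two values of $E[N]/n$ differ by $m\theta/n$. So on one of the pages, any estimator $\hat\lambda$ satisfies

$$E\big[(\hat\lambda-E[N]/n)^2\big]\ge\frac{(m\theta/n)^2}{8e}.$$

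On both pages $\operatorname{Var}(N/n)=O(1/n)=o(\theta^2)$. Replacing $E[N]$ by $N$ thus costs at most a constant factor, and

$$\mathcal R(n)=\Omega(\theta^2)=\Omega\Big(n^{-1}\exp\big(K(2+\log(\rho_0\ell))-\tfrac32\log K\big)\Big).$$

Substitute the value of $K$, let $\epsilon\to0$, and take the supremum over $D$ and $\ell$. This proves the lower bound. □
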